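# On the Exact Accuracy of Under-tuned Super-Twisting Sliding Mode Control Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case accuracy of a super-twisting loop whose integral gain $k_2$ is below the rate bound $L$ of a $T$-periodic perturbation of unknown waveform. For every proportional gain $k_1>0$, the $T$-periodic solutions generated by all such perturbations fill exactly the region enclosed by one explicit orbit, which is a response to the triangular wave. This region attracts every solution, periodic or not, if $k_1^2\ge 8(k_2+L)$, if $k_1\ge10\sqrt{k_2}$, or if $k_1\sqrt L\ge C_0k_2$. Here $C_0$ is an absolute constant that is not computed. The last condition is sharp up to this constant: if $k_1\sqrt L\le k_2/120$, a sinusoid sustains a subharmonic that leaves the region. Under any of the three conditions, a necessary and sufficient tuning rule for a prescribed ultimate error follows. A previously proposed tuning estimate is shown to be exceeded for some gains in its stated range.

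**Keywords:** Super-twisting sliding mode control; periodic perturbations; worst-case accuracy; comparison principle; tuning

## 1 Introduction

The Super-twisting Sliding Mode controller (STSMC) [4] rejects Lipschitz perturbations in finite time with a continuous control signal. Its tuning is well understood when the integral gain $k_2$ exceeds the bound $L$ on the perturbation rate. Strict Lyapunov functions were constructed in [5] and geometric gain conditions in [6]. A necessary and sufficient condition was obtained in [7] by following a worst-case trajectory.

Friction and cogging can make $k_2>L$ impractical. Papageorgiou and Edwards [1] therefore studied *under-tuned* loops, with $k_2<L$, under $T$-periodic perturbations. They estimated the amplitude of a $T$-periodic limit cycle by $(k_2+L)T^2/8$ and by a second expression $W_1$, which they used for tuning. Experiments were reported in [2], where reducing the conservatism of the estimates is left for future work. Ultimate boundedness for arbitrary periods was established in [3]. To the author's knowledge, *the worst-case error itself has not been determined.*

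The practical question is the following. The speed error of a motor subject to torque ripple is modelled by $\dot y=u+d(t)$. The operating speed fixes the period of $d$, and a bound on $\dot d$ is available, but the waveform is unknown. Which gains guarantee that $|y|$ is ultimately at most $\eta$? An answer must cover all waveforms and all trajectories, since the loop need not settle on a motion of period $T$.

The contributions are as follows:

- For all $k_1>0$ and $0<k_2<L$, the states visited by $T$-periodic solutions form exactly the region $K^*$ enclosed by an explicit triangular-wave orbit (Theorem 1).
- If $k_1^2\ge8(k_2+L)$, or $k_1\ge10\sqrt{k_2}$, or $k_1\sqrt L\ge C_0k_2$ for an absolute constant $C_0$, then $K^*$ is the smallest closed set that attracts all solutions under all waveforms (Theorem 2). This fails if $k_1\sqrt L\le k_2/120$ (Proposition 4).
- Under any of the three conditions, a necessary and sufficient tuning rule is obtained. The estimate $W_1$ is shown not to be an upper bound in general.

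Theorem 1 is a nonlinear analogue of the Bohr–Favard inequality [9]. Its proof adapts Kolmogorov's comparison argument [8] and the majorant curves used in [7]. Maximising a response over bounded inputs goes back to Bulgakov [10]. The proof of Theorem 2 borrows the touching argument of the sliding method [11] and the view of a fast perturbation as a dither [12]. The discontinuous loop is treated directly, and uniqueness of solutions or of limit cycles is never assumed.

Section 2 states the model. Section 3 contains the analysis, Section 4 the tuning rules, and Section 5 two examples. Section 6 concludes.

## 2 Preliminaries

Let $\sigma(y)=|y|^{1/2}\operatorname{sgn}(y)$. As in [1], applying $u=-k_1\sigma(y)-k_2\int_0^t\operatorname{sgn}(y)$ to $\dot y=u+d$ gives

$$\dot x_1=-k_1\sigma(x_1)+x_2,\qquad \dot x_2=-k_2s+q(t),\qquad s\in\operatorname{Sgn}(x_1), \tag{1}$$

where $x_1=y$, $q=\dot d$ and $\operatorname{Sgn}(0)=[-1,1]$. Solutions are understood in the sense of Filippov [13], so $x_1$ is $C^1$ and $x_2$ is Lipschitz.

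**Assumption 1.** The gains satisfy $k_1>0$ and $0<k_2<L$. The perturbation is *admissible*: $d$ is $T$-periodic and Lipschitz, with $|q|\le L$ almost everywhere.

Write $P=L+k_2$ and $N=L-k_2$. Admissibility is preserved by time translation and by $(x,d)\mapsto(-x,-d)$. For $a,b>0$, the function $(x_1(bt)/a,\ b\,x_2(bt)/a)$ solves (1) with

$$(k_1,k_2,L,T)\ \text{ replaced by }\ (k_1b/\sqrt a,\ k_2b^2/a,\ Lb^2/a,\ T/b). \tag{2}$$

A solution is *complete* if it is defined and bounded on $\mathbb R$. Its *amplitude* is $\sup|x_1|$. Locally uniform limits of translates of a solution by multiples of $T$ are again solutions, because the signals $s$ converge weakly\* along a subsequence. For bounded solutions, such limits exist by the Arzelà–Ascoli theorem.

**Proposition 1.**

(a) Every solution of (1) is bounded in forward time.

(b) For continuous $T$-periodic $g$, the equation $\dot y=-k_1\sigma(y)+g$ has exactly one $T$-periodic solution. It satisfies $\min g\le k_1\sigma(y)\le\max g$ and depends continuously and monotonically on $g$.

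(c) System (1) has a $T$-periodic solution.

**Proof.** (a) Put $z=x_2-d$, $r=|x_1|^{1/2}$ and $V=k_2r^2+z^2/2$. Then $\dot V=-k_1k_2r+k_2sd$. The standard modification $W=V^{3/2}-\gamma x_1z$ satisfies

$$\dot W\le-\tfrac32k_1k_2^{3/2}r^2-\gamma z^2+\gamma k_1r|z|+\gamma k_2r^2+C(r+|z|).$$

For small $\gamma>0$, $W$ is radially unbounded and the quadratic part is negative definite.

(b) The distance between two solutions strictly decreases while it is nonzero. This gives forward uniqueness and at most one periodic solution. The stated range is forward invariant, so the period map has a fixed point. Continuity follows from compactness and uniqueness. If $g\le\tilde g$, the difference $y-\tilde y$ cannot have a positive maximum.

(c) Let $\mathcal S$ be the convex, weakly\* compact set of $T$-periodic functions $s$ with $|s|\le1$ and zero mean. Let $y_{s,c}$ be given by (b) with $g=c+d-k_2\int_0^ts$. Let $\mathcal F(s)$ consist of the elements of $\mathcal S$ that are selections of $\operatorname{Sgn}(y_{s,c})$ for some $c\in\mathbb R$.

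The possible means of such selections form an interval, upper semicontinuous in $c$, which equals $\{\pm1\}$ for large $\pm c$. Hence $\mathcal F(s)\neq\emptyset$, the relevant $c$ are bounded, and $\mathcal F$ has closed graph.

If $c<c'$, the equation shows that $y_{s,c}=y_{s,c'}$ only on a null set. Selections for $c$ and $c'$ are thus ordered, and they coincide if both have zero mean. So $\mathcal F(s)$ is convex.

A closed-graph map with nonempty convex values, from a compact convex subset of a locally convex space to itself, has a fixed point [14]. This fixed point gives the required solution. ∎

## 3 Closed-loop system analysis

The extremal orbit is constructed first. For $x_1>0$, put $r=\sqrt{x_1}$ and $w=\dot x_1$. The time change $dt=2r\,d\vartheta$ (compare [5]) gives

$$\frac{dr}{d\vartheta}=w,\qquad\frac{dw}{d\vartheta}=-k_1w+2(q-k_2)r. \tag{3}$$

For $q=\pm L$, the slope $p=w/r$ obeys $dp/d\vartheta=-F_\pm(p)$, where

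$$F_+(p)=p^2+k_1p-2N,\qquad F_-(p)=p^2+k_1p+2P.$$

Moreover, $r^2F_\pm(p)$ is proportional to $\exp(-k_1\vartheta)$. Let $\mu$ be the positive root of $F_+$.

If $k_1^2\ge8P$, set $\hat v=0$ and $p_*=\mu$. Otherwise set

$$\hat v=\sqrt{2P}\,\exp\Big(-\frac{k_1}2\int_{-\infty}^0\frac{dp}{F_-}\Big),$$

and let $p_*>\mu$ be the solution, shown below to be unique, of

$$\ln\frac{F_-(p_*)}{F_+(p_*)}=k_1\int_{p_*}^\infty\frac{dp}{F_+}+k_1\int_{-\infty}^{p_*}\frac{dp}{F_-}. \tag{4}$$

In both cases define

$$\hat M=(k_1+p_*)\exp\Big(-\int_0^{p_*}\frac{p\,dp}{F_-}\Big),\qquad A^*=\left(\frac{(L^2-k_2^2)\,T}{4(L\hat M-k_2\hat v)}\right)^2. \tag{5}$$

All these integrals are elementary.

**Proposition 2.** Let $A=R^2$ with $R>0$, and put $v=\hat vR$, $M=\hat MR$ and $\tau=\frac T2\sqrt{A/A^*}$. Under a square wave $q=\pm L$ of period $2\tau$, system (1) has a solution $\phi$ of amplitude $A$ with $\phi(t+\tau)=-\phi(t)$.

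Its positive half-wave starts at $(0,v)$ and follows $q=L$ until $\phi_2=M$ (*first arc*). It then follows $q=-L$, passes the single maximum of $\phi_1$, and ends at $(0,-v)$ (*second arc*). Let $U(r)$ be the speed at which $\phi_1$ descends through the level $r^2$. Then:

(a) $k_1\le\hat M\le k_1+\sqrt{2P}$ and $\sqrt{2A/P}<\tau\le2M/N$.

(b) $\dot\phi_1\ge v-k_1\sqrt{\phi_1}$ on the first arc, and $\dot\phi_1^2\ge v^2(1-\phi_1/A)$ on the second.

(c) $U(r)\le\frac12k_1r$ if $k_1^2\ge8P$, and $U(r)\le\frac32v+\frac34k_1r$ otherwise.

**Proof.** Consider the trajectory of (3) with $q=-L$ through $(r,w)=(R,0)$.

If $k_1^2\ge8P$, it reaches the origin in finite time $t$, with $p$ decreasing to the larger root of $F_-$. That root is at least $-k_1/2$, which gives the first part of (c). The first arc is the ray $p=\mu$, along which $r=\mu t/2$.

If $k_1^2<8P$, the decay of $r^2F_-$ shows that the trajectory reaches $r=0$ with speed $v$. Backwards, it reaches $r=0$ with a larger speed. On the trajectory with $q=L$ from $(0,v)$, the slope decreases from $\infty$ to $\mu$ while $r\to\infty$.

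Let $r_\pm(p)$ be the values of $r$ on these two trajectories. Since $d\ln r_\pm/dp=-p/F_\pm$, the ratio $r_-/r_+$ strictly increases on $(\mu,\infty)$, from $0$ to a limit above $1$. The trajectories therefore meet at exactly one slope. The decay of $r^2F_\pm$ turns $r_-=r_+$ into (4).

In both cases $\phi_2=(k_1+p_*)r_-(p_*)=M$ at the junction. The half-wave lasts

$$\frac{M-v}N+\frac{M+v}P=\tau\le \frac{2M}{N}.$$

Odd continuation gives $\phi$.

On the first arc $\phi_2\ge v$, which gives the first part of (b). On the second arc, $d(w^2)/d\phi_1=-2P-k_1p$. Hence $w^2\ge2P(A-\phi_1)$ during the ascent. During the descent, $w^2$ is concave in $\phi_1$ and at most $2P(A-\phi_1)$. This proves the rest of (b), and shows that the descent lasts at least $\sqrt{2A/P}$.

Between the junction and the maximum, $\phi_2-k_1R$ decreases to zero at rate $P$ and is at most $\dot\phi_1$. Thus $M\ge k_1R$ and $(M-k_1R)^2\le2PA$, completing (a).

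Finally let $k_1^2<8P$ and $\omega^2=2P-k_1^2/4$. Running (3) backwards from the end of the second arc gives

$$U-\tfrac34k_1r=v\exp(k_1\vartheta/2)\Big(\cos\omega\vartheta-\frac{k_1}{4\omega}\sin\omega\vartheta\Big),\qquad0\le\omega\vartheta<\pi.$$

This is negative for $\omega\vartheta\ge\pi/2$. Otherwise $\tan\omega\vartheta\ge\omega\vartheta$ bounds it by $v\max_{a\ge0}(1-a/2)\exp(a)<3v/2$. ∎

Let $G_A(\xi)$ be the value of $\phi_2$ when $\phi_1$ increases through $\xi\in[-A,A]$. The orbit encloses the region

$$K_A=\{x:\ |x_1|\le A,\ -G_A(-x_1)\le x_2\le G_A(x_1)\}.$$

Write $K^*=K_{A^*}$. For $A=A^*$ the orbit has period $T$, and $d$ is the admissible triangular wave of slope $\pm L$.

**Proposition 3.** A complete solution with $|x_1|\le A$ remains in $K_A$. In particular, $\frac d{dt}|x_1|\ge-U(|x_1|^{1/2})$ whenever $x_1\ne0$. If also $x_1(0)=\phi_1(0)=A$, then $x_1\ge\phi_1$ throughout the positive half-wave containing $t=0$.

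**Proof.** Let $\xi_*$ be the level of the junction, and put $Y=x_2-G_A(x_1)$. Where $Y>0$,

$$\dot x_1=Y+G_A(x_1)-k_1\sigma(x_1)\ge Y,$$

so $|x_1|<A$ there. Away from $0$ and $\xi_*$, the product $(G_A-k_1\sigma)G_A'$ equals $L-k_2\operatorname{sgn}(x_1)>0$ below $\xi_*$ and $-P$ above it. Hence, while $Y>0$, $Y$ decreases for $x_1<\xi_*$ and increases for $x_1>\xi_*$.

Suppose $Y(t_1)>0$. If $x_1(t_1)\le\xi_*$, then $\dot x_1\ge Y(t_1)$ at all earlier times. Otherwise this holds at all later times. Both alternatives contradict boundedness. Thus $Y\le0$, and symmetry gives the lower inequality defining $K_A$.

At each level, $x_1$ therefore moves no faster than $\phi_1$ does in the same direction. It needs at least as long as $\phi_1$ to travel between $A$ and any lower positive level. This proves the last claim. ∎

**Theorem 1.** Under Assumption 1, the union of all $T$-periodic orbits of (1), over all admissible perturbations, is exactly $K^*$. In particular, their largest amplitude is $A^*$, and their largest value of $|x_2|$ is $\hat M\sqrt{A^*}$. The supremum of the amplitudes over admissible $C^\infty$ perturbations is also $A^*$.

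**Proof.** Let a $T$-periodic solution have amplitude $A>0$. By symmetry assume $x_1(0)=A$. Proposition 3 gives $s=1$ on an interval of length $\tau$. Periodicity of $x_2$ and $d$ gives $\int_0^Ts=0$. Thus $\tau\le T/2$, that is, $A\le A^*$. By Proposition 3 the orbit lies in $K^*$.

Conversely, take a nonzero point of $K^*$ and the least $A\le A^*$ for which it belongs to $K_A$. Since $G_A(\xi)=R\,G_1(\xi/A)$ is continuous, the point lies on the orbit of amplitude $A$. That orbit can rest at $\pm(A,k_1R)$ under $q=\pm k_2$. Insert a rest of length $T/2-\tau$ at each of these two points. The resulting $q$ satisfies $q(t+T/2)=-q(t)$, so it comes from an admissible $d$. The origin is an orbit for $q=0$.

For the last claim, note that the field with $q=L$ crosses the second arc transversally at the junction. Replace the jump in $q$ by a short, smooth, monotone transition. Starting it slightly early or slightly late leaves the state on opposite sides of that arc. Some intermediate starting time therefore lands on the arc. Odd continuation gives smooth perturbations and orbits of amplitude $A^*$ with periods tending to $T$. Rescaling by (2) with $a=b^2$ restores the period $T$. ∎

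**Remark 1.** Proposition 2(a) gives $A^*<(k_2+L)T^2/8$, in agreement with [1].

For a non-periodic solution, $s$ need not have zero mean over a period, so the argument above does not apply. The main result shows when its conclusion nevertheless holds.

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Let Assumption 1 and at least one of the conditions

$$\text{(i) }k_1^2\ge8(k_2+L),\qquad\text{(ii) }k_1\ge10\sqrt{k_2},\qquad\text{(iii) }k_1\sqrt L\ge C_0k_2$$

hold. Then every solution of (1) satisfies $\operatorname{dist}(x(t),K^*)\to0$ as $t\to\infty$. No smaller closed set has this property for all admissible perturbations. In particular,

$$\max_{d,\;x(\cdot)}\ \limsup_{t\to\infty}|x_1(t)|=A^*.$$

**Proof.** Minimality follows from Theorem 1. By Propositions 1(a) and 3, it suffices to show that no complete solution has amplitude $A>A^*$.

Suppose one does. Passing to a limit of translates and using the symmetries, assume $x_1(0)=A$. Let $\phi$ be the orbit of amplitude $A$ with its maximum at $t=0$. Its half-period satisfies $\tau>T/2$. Steps 1–4 treat (i) and (ii). Steps 5 and 6 treat (iii).

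*Step 1: a periodic barrier.* Choose $\phi_0>0$ so that the part $I$ of the positive half-wave on which $\phi_1\ge\phi_0$ has length $T/2$. Call the intervals $I+jT$, $j\in\mathbb Z$, *windows*. Let $s^0=1$ on the windows and $s^0=-1$ elsewhere.

Let $y$ be the periodic solution in Proposition 1(b) for $g=c+d-k_2\int_0^ts^0$. Choose $c$ so that $\inf_t(y-x_1)=0$. By Proposition 3 and periodicity, $y$ dominates every translate of the positive half-wave by a multiple of $T$. In particular, $y>0$ for more than half of each period.

Replace $x$ by a limit of its translates so that the infimum is attained. The bounds $|x_1|\le A$ and $x_1\le y$ persist. In Steps 1–4, *time runs backwards from the contact point*, and a prime denotes the corresponding derivative. Put

$$e=y-x_1\ge0,\qquad\zeta=g-x_2,\qquad D=k_1(\sigma(y)-\sigma(x_1)).$$

Then $e'=D-\zeta$ and $\zeta'=k_2(s^0-s)$. Since the contact point is a minimum of $e$, we have $e(0)=\zeta(0)=0$.

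Call a time *bad* if it lies in a window and $x_1\le0$. Let $m(t)$ be the measure of the bad times in $[0,t]$. At a bad time, $e\ge\phi_1\ge\phi_0$, where $\phi_1$ is translated to the current window. At all other times $\zeta'\le0$. Hence

$$e'\ge D-2k_2m. \tag{6}$$

It will be shown that, for a suitable $\theta\in(0,1)$,

$$2k_2m\le(1-\theta)D\qquad\text{for all }t\ge0. \tag{7}$$

Given (7), $e'\ge\theta D\ge c_1e$ for some $c_1>0$, since $x_1$ and $y$ are bounded. Boundedness of $e$ forces $e\equiv0$. Then $x_1=y$ and $s=s^0$ almost everywhere. This is impossible, because $y>0$ for more than half of each period.

Inequality (7) holds up to the first bad time. Suppose it fails later, and let $[0,t^*]$ be the maximal interval on which it holds. On this interval $e'\ge\theta D\ge0$. The interval contains a bad time, so $D(t^*)>0$. By continuity, a contradiction follows once (7) is shown to be strict at $t^*$. All times in Steps 2–4 belong to $[0,t^*]$.

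*Step 2: damping after a bad time.* Suppose $\beta>0$ is such that

$$U(r)\le S(r^2),\qquad S(\xi):=\theta k_1(\beta+\sqrt\xi).$$

Let $\xi(t)=\max(0,x_1,-y)\in[0,A]$, which vanishes at bad times. Then

$$D\ge k_1(\sqrt{\xi+e}-\sqrt\xi),\qquad e'\ge S(\xi+e)-S(\xi),\qquad\xi'\le S(\xi). \tag{8}$$

The first inequality is an equality if $x_1$ and $y$ have the same sign, and follows from subadditivity of the square root otherwise. It implies the second. The third follows from Proposition 3 if $\xi=x_1>0$. If $\xi=-y>0$, then $\xi=|x_1|-e$, so $\xi'\le S(\xi+e)-e'\le S(\xi)$.

Define $J(\xi)=\int_0^\xi d\xi_1/S(\xi_1)$. By (8), almost everywhere,

$$\big(J(\xi+e)-J(\xi)\big)'\ge\frac{S(\xi+e)-S(\xi)}{S(\xi+e)}\Big(1-\frac{\xi'}{S(\xi)}\Big)\ge0.$$

The function $j(r)=\frac12\theta k_1J(r^2)$ is convex, with derivative $r/(r+\beta)$. Let $t_b\le t$ be bad, and put $\Delta=\sqrt{\xi(t)+e(t)}-\sqrt{\xi(t)}$. Since $\xi\le R^2$, it follows that

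$$j(R+\Delta)-j(R)\ge j\big(\sqrt{e(t_b)}\big).$$

Now set

$$h=\frac{\beta R}{\beta+R},\qquad\Psi(e)=\frac12\int_0^e\frac{d\xi}{h+\sqrt\xi}.$$

For every $r\ge0$, $j(R+\Psi(r^2))-j(R)\le j(r)$. Indeed, both sides vanish at $0$. As $\Psi(r^2)\le r$, the derivative of the left side is at most

$$\frac{R+r}{R+r+\beta}\cdot\frac r{r+h}\le\frac r{r+\beta}.$$

Consequently $\Delta\ge\Psi(e(t_b))$, and

$$D(t)\ge k_1\Psi(e(t_b))\qquad\text{for every bad }t_b\le t. \tag{9}$$

From now on, $t_b$ is the last bad time in $[0,t^*]$, so that $m(t^*)=m(t_b)$.

*Step 3: condition (i).* Take $\theta=1/2$. By Proposition 2(c), every $\beta>0$ is allowed. Letting $\beta\to0$ in (9) gives $D(t^*)\ge k_1\sqrt{e(t_b)}$. At bad times, (8) gives $(\sqrt e)'\ge k_1/4$. Hence $D(t^*)\ge k_1^2m(t^*)/4$. Since $k_1^2\ge8P>16k_2$, inequality (7) is strict at $t^*$.

*Step 4: condition (ii).* By Step 3 assume $k_1^2<8P$. Take $\theta=3/4$ and $\beta=2v/k_1$, as Proposition 2(c) allows. It suffices to prove

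$$k_1m\le12\,\Psi(e)\qquad\text{on }[0,t^*]. \tag{10}$$

Indeed, (9), (10) and (ii) give $2k_2m(t^*)\le0.24\,D(t^*)<D(t^*)/4$.

Put $e_1=(2h/7)^2$. At bad times with $e\ge e_1$,

$$(12\Psi(e))'\ge\frac92k_1\frac{\sqrt e}{h+\sqrt e}\ge k_1.$$

Thus $12\Psi(e)-k_1m$ is nondecreasing once $e\ge e_1$. It remains to prove (10) at a time $t$ with $e(t)\le e_1$ and $m(t)>0$.

Let $\lambda=h/R\in(0,1)$. Then $\sqrt{e_1}=\frac27\lambda R$ and $k_1\sqrt{e_1}=\frac47(1-\lambda)v$. By Proposition 2(b), the speed of $\phi_1$ at levels in $(0,e_1]$ is at least

$$w_0=v\min\{(3+4\lambda)/7,\ 3/4\}.$$

Split each window into two halves at the maximum of $\phi_1$. List the half-windows that contain bad times in $[0,t]$, and let $t_1<\dots<t_n$ be the last such time in each. All bad times in the $i$th half-window satisfy $\phi_1\le e(t_i)$. Therefore

$$m(t)\le\frac1{w_0}\sum_{i=1}^ne(t_i). \tag{11}$$

Consecutive $t_i$ are separated by at least $t_g=J(A)-J(e_1)$. To see this, note that $U\le S$ makes the interval $\{\phi_1>e_1\}$ at least $t_g$ long. This interval separates the bad times in the two halves of a window. It is contained in the window, because $\phi_0\le e_1$. Hence the gap $T/2$ between windows is also at least $t_g$.

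Let $Y'=S(Y)$ with $Y(t_i)=e_1$, so that $Y(t_i+t_g)=A$. By (8), $\xi\le Y$ on $[t_i,t_i+t_g]$, and there

$$\frac{e'}e\ge\frac{\theta k_1}{2\sqrt{Y+e_1}}\ge\Big(\ln\big(\beta+\sqrt{Y+e_1}\big)\Big)'.$$

Since $\sqrt{2e_1}<3h/7$, integration gives

$$e(t_{i+1})\ge\frac{\beta+R}{\beta+3h/7}\,e(t_i).$$

Summing the geometric series in (11), and using $w_0(1-3\lambda/7)\ge3v/7$, yields

$$m(t)\le\frac{(\beta+R)\,e(t)}{w_0R\,(1-3\lambda/7)}\le\frac{7(\beta+R)\,e(t)}{3vR}=\frac{14\,e(t)}{3k_1h}.$$

Finally, $\Psi(e)\ge7e/(18h)$ for $e\le e_1$. This proves (10).

*Step 5: normalisation for condition (iii).* Time now runs forwards, and the symbols $e$ and $\zeta$ are redefined below. If no $C_0$ exists, there is a sequence of systems with $k_1\sqrt L/k_2\to\infty$, each having a complete solution of amplitude $A>A^*$. The sequence index is suppressed, and $c,C$ denote positive constants independent of it.

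By (2), normalise $k_2=A=1$. Step 4 gives $k_1<10$, so $L\to\infty$. From $T<2\tau$ and Proposition 2(a),

$$\limsup LT^2\le32,\qquad T\to0,\qquad T/k_1\to0. \tag{12}$$

Let $x^*$ be a $T$-periodic solution, with signal $s^*$. By Theorem 1, $|x_1^*|\le A^*<1$. Put $\chi(\vartheta)=x_1^*(T\vartheta)$.

The derivative of $\chi$ differs by $O(T)$ from a $PT^2$-Lipschitz function and has zero mean. Along a subsequence, $\chi$ therefore converges in $C^1$ to a $1$-periodic function $\chi_\infty$ with $32$-Lipschitz derivative. Since $s^*$ has zero mean, $\chi$ is positive on at most half of a period and negative on at most half. The same holds for $\chi_\infty$.

Define

$$e=x_1-x_1^*,\quad\zeta=x_2-x_2^*,\quad\rho=s-s^*,\quad B=\sigma(x_1)-\sigma(x_1^*).$$

Then $\dot e=\zeta-k_1B$ and $\dot\zeta=-\rho$. Also $\rho e\ge0$, $Be\ge0$ and $|B|\ge|e|/2$. Let $\delta=\sup_t\max(|e|,|\zeta|)>0$. We have $\delta\le C$, because $|e|\le2$ and $\zeta$ is $2$-Lipschitz with bounded integrals over unit intervals.

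A bar denotes the mean over $[t-T,t]$. Put

$$H(t,a)=|x_1^*(t)+a|-|x_1^*(t)|-s^*(t)a.$$

This function is nonnegative and convex in $a$, vanishes at $a=0$, and has subgradient $\rho(t)$ at $a=e(t)$. Write $\bar H$ for the mean of $H(\cdot,e(\cdot))$. Along a further subsequence, the following estimates hold:

$$|e|\ge a>0\text{ on }[t-T,t]\quad\Longrightarrow\quad\overline{|\rho|}\ge ca,\quad\bar H\ge ca^2; \tag{13}$$

$$\overline{|\rho|}\le C\delta,\qquad\text{and}\qquad|e|\le\varepsilon\delta\text{ on }[t-T,t],\ \varepsilon\le1\quad\Longrightarrow\quad\overline{|B|}\le C\sqrt\varepsilon\,\delta. \tag{14}$$

For (13), suppose $e\ge a$, the other sign being symmetric. The function $\chi$ is uniformly Lipschitz and is nonnegative on at least half of a period. Hence $\operatorname{meas}\{\chi>-b\}\ge\frac12+cb$ for $0<b\le2$. This bounds $\bar\rho=\bar s$ from below. It also gives

$$\bar H\ge\int_0^a\big(2\operatorname{meas}\{\chi>-b\}-1\big)\,db\ge ca^2.$$

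If $\delta$ is bounded away from zero, (14) follows from $|\rho|\le2$ and $|B|\le\sqrt{2|e|}$.

Otherwise take $\delta\to0$. Then $\max|\chi_\infty|=1$, say $\chi_\infty(0)=1$, and so $\chi_\infty\ge1-16\vartheta^2$. Positivity on at most half of a period forces equality on $[-\frac14,\frac14]$. It follows that $\chi_\infty(\frac14+\vartheta)\le-8\vartheta+16\vartheta^2<0$ for $0<\vartheta<\frac12$. Thus $\chi_\infty$ has exactly two zeros per period, both simple.

By $C^1$ convergence, $\operatorname{meas}\{|\chi|\le b\}\le Cb$ for all $b>0$, and hence $\int_0^1|\chi|^{-1/2}\le C$. Now (14) follows, since $\rho=0$ where $|x_1^*|>|e|$, and $|B|\le2|e|\,|x_1^*|^{-1/2}$.

*Step 6: an energy estimate.* By (14),

$$|e(t)-e(t')|+|\zeta(t)-\zeta(t')|\le C\delta\,(|t-t'|+T). \tag{15}$$

Let $\mathcal V=\bar H+\zeta^2/2$. It is bounded, and (13) and (15) give $\sup\mathcal V\ge c\delta^2$. Periodicity and convexity of $H$ imply

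$$\dot{\mathcal V}\le\rho\,\frac{e(t)-e(t-T)}T-\rho\zeta=\rho(\bar\zeta-\zeta)-k_1\rho\bar B\le T|\rho|\,\overline{|\rho|}-k_1\rho\bar B.$$

Choose $t_0$ with $\mathcal V(t_0)\ge\sup\mathcal V-T\delta^2$. Integrating and using (12) and (14),

$$\int_{t_0-1}^{t_0}\rho\bar B\,dt\le C\frac T{k_1}\delta^2=o(\delta^2).$$

The integrand can be negative only if $e$ vanishes somewhere in $[t-T,t]$. In that case (14) and (15) give $|\bar B|\le C\sqrt T\delta$. The negative part thus has integral $o(\delta^2)$, and so does the positive part.

Fix $\varepsilon>0$, and suppose $|e|\ge2\varepsilon\delta$ somewhere in $[t_0-1,t_0]$. By (15), $|e|\ge\varepsilon\delta$ on a neighbourhood of fixed length. By (13) and $|B|\ge|e|/2$, the positive part then has integral at least a fixed multiple of $\delta^2$. This is impossible far along the sequence. Hence $e=o(\delta)$ uniformly on $[t_0-1,t_0]$.

Integrating $\dot e=\zeta-k_1B$ and using (14) now gives $\int_{t_0-b}^{t_0}\zeta=o(\delta)$ for each fixed $b\in(0,\frac12)$. By (15), $\zeta(t_0)=o(\delta)$. Since $H\le\rho e$, also $\bar H(t_0)=o(\delta^2)$. Thus $\mathcal V(t_0)=o(\delta^2)$, contradicting $\sup\mathcal V\ge c\delta^2$. ∎

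Condition (iii) cannot be improved beyond the value of its constant.

**Proposition 4.** If $0<k_2<L$ and $0<k_1\sqrt L\le k_2/120$, then for every $T$ some admissible sinusoid sustains a subharmonic solution of amplitude greater than $0.3LT^2>A^*$.

**Proof.** Let $n$ be the least odd integer above $4\sqrt{L/k_2}$, and put $\ell=nT/2$. Then $2T\sqrt{L/k_2}<\ell\le3T\sqrt{L/k_2}$. The perturbation

$$d=a\cos(2\pi t/T+\alpha),\qquad a=k_2\ell/20,$$

is admissible. On $[0,\ell]$, solve

$$\dot x_1=-k_1\sigma(x_1)+k_2(\ell/2-t)+d,\qquad x_1(0)=0.$$

Then $|x_1|\le0.3k_2\ell^2$. The gain condition gives $k_1\ell\max|\sigma(x_1)|<aT/\pi$. Since

$$x_1(\ell)=-k_1\int_0^\ell\sigma(x_1)\,dt-\frac{aT}\pi\sin\alpha,$$

some $\alpha\in(-\pi/2,\pi/2)$ gives $x_1(\ell)=0$.

For this $\alpha$, the difference $x_1-k_2t(\ell-t)/2$ vanishes at both ends and has slope at most $2a$ in modulus. Hence $x_1>0$ on $(0,\ell)$, and $x_1(\ell/2)\ge0.075k_2\ell^2>0.3LT^2$.

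Put $x_2=k_2(\ell/2-t)+d$. Since $d(t+\ell)=-d(t)$, the continuation $x(t+\ell)=-x(t)$ solves (1). Remark 1 gives $A^*<LT^2/4$. ∎

**Remark 2.** Together, Theorem 2 and Proposition 4 identify $k_1\sqrt L/k_2$ as the quantity that decides, up to absolute constants, whether $K^*$ attracts all solutions. In particular, for any fixed positive gains it does so for all sufficiently large $L$.

## 4 Tuning guidelines

Formula (5) converts the two theorems into a design rule.

**Corollary 1.** Let $\eta>0$. Under Assumption 1, all $T$-periodic solutions satisfy $|x_1|\le\eta$ for all admissible perturbations if and only if

$$L\hat M-k_2\hat v\ \ge\ \frac{(L^2-k_2^2)\,T}{4\sqrt\eta}. \tag{16}$$

If one of (i)–(iii) holds, (16) is also necessary and sufficient for all solutions to satisfy $\limsup_{t\to\infty}|x_1|\le\eta$ under all admissible perturbations.

**Remark 3.** Under (i), $\hat v=0$ and $k_1\le\hat M\le k_1+2N/k_1\le\frac54k_1$. Hence, for any $k_2\in(0,L)$, accuracy $\eta$ is guaranteed by

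$$k_1\ge\max\left\{\sqrt{8(k_2+L)},\ \frac{(L^2-k_2^2)\,T}{4L\sqrt\eta}\right\}.$$

No gain that satisfies (i) and achieves this accuracy is below $4/5$ of the second term.

The tuning estimate of [1], as stated in its arXiv version and with its most conservative choice $n=1/2$, is

$$W_1=\frac{N^2T^2}{4(k_1-2N/k_1)^2}.$$

It is proposed for $k_1\ge1.8\sqrt{k_2}$ and $k_1>\sqrt{2N}$.

**Proposition 5.** Fix gains with $k_1^2<16k_2$. Let $v_0>0$ be the value of $\hat v$ at $L=k_2$, and suppose $v_0<k_1$. Then, for every $T$,

$$\lim_{L\downarrow k_2}\frac{A^*}{W_1}=\Big(1-\frac{v_0}{k_1}\Big)^{-2}>1.$$

**Proof.** Take $A=1$. On the first arc, $\dot\phi_1\ge\sqrt N$ whenever $\phi_2\ge k_1+\sqrt N$. This can last at most $1/\sqrt N$, during which $\phi_2$ gains at most $\sqrt N$. Thus

$$k_1\le\hat M\le\max(\hat v,k_1)+2\sqrt N,$$

so $\hat M\to k_1$. Substitution in (5) gives the limit. ∎

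**Remark 4.** The derivation of $W_1$ assumes that $\dot x_1$ has a stationary maximum during the ascent. After a transversal zero crossing, its maximum can instead occur at the crossing itself.

## 5 Numerical examples

The values below are evaluations of the formulas above, not simulations.

Let $L=2.5$, $k_2=0.5$ and $k_1=\sqrt{24}$, so that (i) holds with equality. Then $p_*\approx0.713$ and $\hat M\approx5.446$. The exact worst-case ultimate error is $A^*\approx0.0121\,T^2$. The two estimates of [1] give $0.375\,T^2$ and $0.06\,T^2$, about 31 and 5 times larger.

Next let $k_2=1$ and $k_1=1.8$. Then $v_0\approx0.716$, and $A^*/W_1$ tends to approximately $2.76$ as $L\downarrow1$. For $L$ close to $1$, these gains lie in the stated range of $W_1$. By Theorem 1, there are nevertheless smooth admissible perturbations, of any period, with a $T$-periodic response exceeding $2.7\,W_1$.

## 6 Conclusions

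For all under-tuned gains, one explicit triangular-wave orbit encloses exactly the states reached by $T$-periodic responses. Under any of conditions (i)–(iii), the same region is the minimal attracting set of all solutions, and (16) is the exact tuning rule. The condition on $k_1\sqrt L/k_2$ is sharp up to an absolute constant.

The constant $C_0$ comes from a compactness argument and has not been computed. The exact boundary between Theorem 2 and Proposition 4 remains open. In particular, for $1.8\sqrt{k_2}\le k_1<10\sqrt{k_2}$, when neither (i) nor (iii) holds, exactness has been proved only for $T$-periodic solutions.

## References

[1] D. Papageorgiou and C. Edwards, "On the behaviour of under-tuned super-twisting sliding mode control loops," *Automatica*, vol. 135, 109983, 2022. arXiv:2110.06423.

[2] D. Papageorgiou, "Towards prescribed accuracy in under-tuned super-twisting sliding mode control loops – experimental verification," arXiv:2206.14094, 2022.

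[3] D. Papageorgiou and C. Edwards, "Conditions for boundedness of under-tuned super-twisting sliding mode control loops," *IEEE Trans. Automat. Control*, in press.

[4] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, pp. 1247–1263, 1993.

[5] J. A. Moreno and M. Osorio, "Strict Lyapunov functions for the super-twisting algorithm," *IEEE Trans. Automat. Control*, vol. 57, pp. 1035–1040, 2012.

[6] A. K. Behera, A. Chalanga and B. Bandyopadhyay, "A new geometric proof of super-twisting control with actuator saturation," *Automatica*, vol. 87, pp. 437–441, 2018.

[7] R. Seeber and M. Horn, "Necessary and sufficient stability criterion for the super-twisting algorithm," *Proc. Int. Workshop on Variable Structure Systems*, pp. 120–125, 2018.

[8] A. N. Kolmogorov, "On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval," *Amer. Math. Soc. Transl.*, no. 4, 1949.

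[9] J. Favard, "Application de la formule sommatoire d'Euler à la démonstration de quelques propriétés extrémales des intégrales des fonctions périodiques ou presque-périodiques," *Mat. Tidsskr. B*, pp. 81–94, 1936.

[10] B. V. Bulgakov, "On the accumulation of disturbances in linear oscillatory systems with constant parameters," *Dokl. Akad. Nauk SSSR*, vol. 51, 1946.

[11] H. Berestycki and L. Nirenberg, "On the method of moving planes and the sliding method," *Bol. Soc. Brasil. Mat.*, vol. 22, pp. 1–37, 1991.

[12] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Automat. Control*, vol. 21, pp. 660–667, 1976.

[13] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[14] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, pp. 170–174, 1952.
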